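# Flat Rewards in the Rational–Byzantine Committee Game: A Doubly Logarithmic Round Threshold for Safe Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In the committee game of Amoussou-Guenou, Biais, Potop-Butucaru and Tucci-Piergiovanni, only those who vote for the accepted block are rewarded. We ask how far this assumption can be relaxed. We keep their Byzantine strategy and their anonymous vote counts, and let the $n$ players sit for $H$ rounds. The number of Byzantine players and the margins around the voting threshold are linear in $n$. We study *safe* equilibria, which never accept an invalid block, even if one rational player stops participating.

Our *first* contribution is a lower bound. Suppose that voters earn a premium over non-voters that is smaller than the cost of a vote. Let $\rho$ be the reward divided by this shortfall, and let $L=\log n/\log(1+\rho)$. If $L$ is large and $H\le\log L-2\log\log L$, then no rational player ever votes in any safe Nash equilibrium, however costly invalid blocks are.

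Our *second* contribution matches this bound up to a constant factor. If everyone is paid the same and $\log n\le\rho\le n^{1/4}$, then $O(\log L)$ rounds support a safe perfect Bayesian equilibrium that accepts a valid block with any fixed probability below one. For polylogarithmic $\rho\ge\log n$, the threshold is therefore $\Theta(\log\log n)$ rounds.

## 1 Introduction

A committee-based blockchain accepts a block when $\nu$ of its $n$ members vote for it. Checking a block and sending a vote are both costly, so a self-interested member needs a reason to do either. Amoussou-Guenou, Biais, Potop-Butucaru and Tucci-Piergiovanni [1] model this as a game between rational players and $f$ Byzantine players. In their consensus strategy profile, players check because they may be pivotal for an invalid block, and they vote because only voters are paid. The same game also has a coordination failure, an equilibrium in which no rational player votes.

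Paying only the voters requires an agreed record of who voted. It is simpler to pay every member once a block is accepted, which we call a *flat* reward. Without Byzantine players this is harmless: exactly $\nu$ designated players vote, and each is pivotal. With Byzantine players, nobody knows which sets contain exactly $\nu$ rational members. The committee has to find out through rejected rounds, and the votes in those rounds need incentives too.

**Our contribution.** Let voters receive $R$ and non-voters $R-\pi$, so that [1] is the case $\pi=R$. Let a vote cost $c_{send}$. For $\pi<c_{send}$, put
$$\rho=\frac{R}{c_{send}-\pi},\qquad L=\frac{\log n}{\log(1+\rho)},$$
with logarithms in base 2. We assume that $f$, $2\nu-n-f$ and $n-f-\nu$ are all at least a constant fraction of $n$. The Byzantine strategy and the information sets are those of [1]. An equilibrium is *safe* if it never accepts an invalid block, even when one rational player withdraws. We prove the following.

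- If $\pi<c_{send}$, $L$ is large, and the committee sits for at most $\log L-2\log\log L$ rounds, then coordination failure is the *only* outcome of a safe Nash equilibrium (Proposition 1). This covers mixed, asymmetric and history-dependent strategies, and every value of the loss $\kappa$ from an invalid block.
- If $\pi=0$ and $\log n\le\rho\le n^{1/4}$, then $O(\log L)$ rounds suffice for a safe perfect Bayesian equilibrium that accepts a valid block with probability at least $1-\delta$, for any fixed $\delta>0$ (Proposition 2).

By contrast, when only voters are paid and $R$ and $\kappa$ are large enough, a single round safely accepts a valid block with probability $1-f/n$. The lower bound rests on a query bound that may be of separate interest. Finding a set that contains a prescribed, linear number of the ones of a random binary vector takes $(1-o(1))\log\log n$ adaptive counting queries (Lemma 2).

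**Related work.** The closest work is [2], which studies different reward schemes for committees of rational, possibly trembling, players and finds consensus equilibria under each. The journal version [3] of [1] treats adversaries and slashing. Reynouard, Laraki and Gorelkina [4] pay only the endorsers of a block and stabilise verification with fines and deliberately invalid blocks. Halaburda, He and Li [5] study the decision to commit in the presence of Byzantine nodes. To our knowledge, none of these works bounds the number of rounds that flat rewards require against Byzantine members.

With a flat reward, voting is a threshold public good. Our last round uses a mixed equilibrium of the kind analysed by Palfrey and Rosenthal [6]. It is well known that few members of a large noisy population can be pivotal [7], and this explains why one round fails. Our question is how quickly further rounds remove the noise.

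The rate $\log\log n$ is that of interpolation search [8, 9], from which our construction borrows the repeated shrinking of an error by a fixed power. The lower bound of Yao and Yao [8] concerns probes into an ordered table. We need one for arbitrary subsets, the query model of coin weighing [10]. We balance the players' incentives by charging the overcrowded side of a choice, as in minority games [11].

## 2 Blockchain Consensus with a Small Voting Premium

### 2.1 System Model

There are $n$ players. A uniformly random set of $f$ of them is Byzantine, and the other $N=n-f$ are rational. We write $\theta_i=1$ if player $i$ is rational and $\theta_i=0$ otherwise. A rational player initially knows the parameters and its own type only.

Throughout, $\alpha>0$ is fixed, $n$ is large, and
$$f\ge\alpha n,\qquad \frac{n+f}{2}+\alpha n\;\le\;\nu\;\le\;N-\alpha n. \tag{1}$$
For example, $\nu=\lceil 2n/3\rceil$ and any fixed Byzantine fraction in $(0,1/3)$ satisfy (1) for some $\alpha$. Note that (1) gives $f<n/3$ and $\nu\ge N/2+f+\alpha n$.

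### 2.2 Consensus Properties

The committee sits for $H\le n$ rounds; in [1], $H=n$. In round $t$, player $t$ proposes a block and the players vote simultaneously. The number of votes, called the *tally*, is public. If it is at least $\nu$, the block is accepted and the game ends. Everyone sees the same tally, so agreement is automatic. *Termination* means that a block is accepted, and *validity* means that no invalid block is accepted.

### 2.3 The Game

**Action space.** A rational proposer chooses a valid or an invalid block. Each rational player then decides whether to check the block, at cost $c_{check}$, and whether to vote, at cost $c_{send}$.

**Information sets.** A rational player remembers its own actions, the results of its own checks, and all past tallies. As in the game of [1], it does not see who voted.

**Byzantine players.** As in [1], they propose invalid blocks and vote exactly for the invalid blocks. Let $Y_t$ be the number of rational votes in round $t$, with $Y_t=0$ if the round is not reached. The tally is $Y_t$ for a valid block and $Y_t+f$ for an invalid one.

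**Rewards and costs.** When a block is accepted, its voters receive $R$ and the other players receive $R-\pi$, where $0\le\pi\le R$. If the block is invalid, every rational player also loses $\kappa$. We keep the assumption $\kappa>R>c_{check}>c_{send}>0$. Rational players maximise their expected rewards net of costs.

**Equilibrium concept.** The lower bound is for Nash equilibria, and the construction is a perfect Bayesian equilibrium. A player *withdraws* at one of its voting decisions if it abstains, never checks or votes again, and proposes a valid block if its turn comes later.

**Definition.** A strategy profile is *safe* if an invalid block is accepted with probability zero in both of the following cases:

- all rational players follow the profile;
- one rational player follows it up to a point of its own choosing and then withdraws, while the others follow it.

Safety excludes schemes that answer an abstention by letting an invalid block through. The consensus profile of [1] is safe, because a withdrawal leaves $N-1\ge\nu$ votes for a valid block and adds none for an invalid one.

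**Problem definition.** How large must $H$ be for a safe equilibrium to accept a block with positive probability, or with probability close to one?

For $\pi=R$, the first round of the construction in [1] shows that $H=1$ gives positive probability. The last $\nu-f-1$ players vote without checking. A rational proposer proposes a valid block and votes for it. Everyone else checks, and votes only for a valid block. An invalid block then gets at most $\nu-1$ votes, and each checker is pivotal for it with positive probability. For $R\ge c_{send}+2c_{check}$ and $\kappa$ large enough, this is a safe equilibrium that accepts a valid block with probability $N/n$.

From now on, $\pi<c_{send}$.

## 3 Equilibria for Rational Players

### 3.1 Equilibria when $H\le\log L-2\log\log L$

Fix a safe Nash equilibrium. By Kuhn's theorem, we may assume that each player $i$ draws a pure strategy $\omega_i$ at the start, independently of the types and of the other draws. Let $\mathrm{Acc}$ be the event that a block is accepted, and $\mathrm{Later}_t$ the event that a block is accepted after round $t$.

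**Lemma 1.** *Let $Q$ be an event on which player $i$ is rational and votes in round $t$. Suppose that $Q$ is determined by $\omega_i$ and by what $i$ knows at that decision. Then*
$$\Pr(Q)\le\rho\,\Pr\big(Q\cap(\{Y_t=\nu\}\cup\mathrm{Later}_t)\big).$$

In words, a vote is worth its cost only if it is pivotal now or if a later round matters.

*Proof.* Let $i$ withdraw at this decision whenever $Q$ occurs, and ignore sunk costs. By safety, the loss $\kappa$ arises neither with nor without the withdrawal. In particular, a block accepted in round $t$ is valid and has tally $Y_t$.

On $Q$, following the equilibrium pays at most $R\,\mathbf 1_{\mathrm{Acc}}-c_{send}$. Withdrawing pays at least $(R-\pi)\mathbf 1_{Y_t>\nu}$. The gain from withdrawing is thus at least
$$c_{send}-\pi-R\,\mathbf 1_{\{Y_t=\nu\}\cup\mathrm{Later}_t}.$$
Its expectation over $Q$ cannot be positive. ∎

Next we show that a few tallies are not enough to arrange $Y_t=\nu$. Write $\theta(A)=\sum_{i\in A}\theta_i$.

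**Lemma 2.** *For every $\alpha>0$ there is a constant $C$ with the following property. Let $\theta$ be uniform among the vectors in $\{0,1\}^n$ with $N$ ones, where $\alpha n\le N\le(1-\alpha)n$, and let $\alpha n\le m\le N-\alpha n$. A deterministic algorithm chooses sets $A_1,\dots,A_r$ in turn and learns $\theta(A_t)$ after choosing $A_t$. Then*
$$\Pr\big(|\theta(A_t)-m|\le r\text{ for some }t\le r\big)\le C^r\,r!\;n^{-2^{-r-2}}.$$

The idea is to track all sets whose counts follow, up to a small error, from the answers so far. Suppose that these counts are all at distance about $s$ from $m$. A new query may add little to the old ones, and then the distance barely changes. Otherwise its answer carries fresh noise of order $\sqrt s$. So a query can roughly take a square root of the distance, and no more.

*Proof.* Put $\lambda=n^{2^{-r}}$. The claimed bound is $C^r r!\,\lambda^{-1/4}$, so we may assume $\lambda\ge C^{4r}$, with $C$ large. For $0\le t\le r$, let
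$$s_t=\lambda^{2^{r-t}-1/2},\qquad d_t=2^{t+1}s_t.$$
Then $d_0<\alpha n$ and $s_t\ge r$. For $t\ge1$ we also have
$$s_t\le s_{t-1}/4,\qquad s_{t-1}\ge\lambda^{3/2},\qquad s_t/\sqrt{s_{t-1}}=\lambda^{-1/4}.$$

1. *The invariant.* The sets $A_1,\dots,A_t$ cut $\{1,\dots,n\}$ into at most $2^t$ *$t$-cells*. A $t$-cell is *large* if it has at least $s_t$ elements. Let $S_t$ be the linear span of the all-ones vector and $\mathbf 1_{A_1},\dots,\mathbf 1_{A_t}$.

   A set $U$ is *$t$-determined* if it is a union of large $t$-cells and $\mathbf 1_U$ agrees with some vector of $S_t$ on all large $t$-cells. A space of dimension at most $t+1$ contains at most $2^{t+1}$ zero-one vectors, so there are at most $2^{t+1}$ such sets.

   Let $G_t$ be the event that $|\theta(U)-m|>d_t$ for every $t$-determined $U$. The event $G_0$ always holds. The large $t$-cells inside $A_t$ form a $t$-determined set that misses fewer than $2^ts_t$ elements of $A_t$. Hence $G_t$ implies $|\theta(A_t)-m|>2^ts_t\ge r$. It remains to bound $\Pr(G_{t-1}\setminus G_t)$.

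2. *Balanced cells.* Call a $t$-cell *heavy* if it has at least $s_{t-1}/2$ elements. Let $B_t$ be the event that every heavy $t$-cell contains at least $M=\alpha s_{t-1}/4$ ones and at least $M$ zeros.

   By Hoeffding's inequality for sampling without replacement [12], a fixed set of at least $s_{t-1}/2$ elements violates this condition with probability at most $2e^{-\alpha^2s_{t-1}/4}$. Over all answer sequences, at most $(4n)^r$ sets occur as $t$-cells. Since $\ln n=2^r\ln\lambda$ and $r2^r\le\lambda^{1/4}$,
   $$\Pr(\text{not }B_t)\le 2(4n)^re^{-\alpha^2\lambda^{3/2}/4}\le1/\lambda.$$

   Now fix the first $t-1$ answers. This fixes $A_t$, the $t$-cells and the $t$-determined sets. Let $U$ be one of these sets. Steps 3 and 4 treat the two possible cases.

3. *Suppose that $\mathbf 1_U$ agrees with some $w\in S_{t-1}$ on all heavy $t$-cells.* Every large $(t-1)$-cell contains a heavy $t$-cell, and $w$ is constant on $(t-1)$-cells. So $w$ equals 0 or 1 on each large $(t-1)$-cell, and those where it equals 1 form a $(t-1)$-determined set $U'$.

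   Inside each $(t-1)$-cell, $U$ and $U'$ differ in fewer than $s_{t-1}$ elements. Therefore $G_{t-1}$ implies
   $$|\theta(U)-m|>d_{t-1}-2^{t-1}s_{t-1}=2^{t-1}s_{t-1}\ge d_t.$$

4. *Suppose that there is no such $w$.* Form the zero-one matrix whose columns are the heavy $t$-cells and whose $t$ rows are the all-ones vector and $\mathbf 1_{A_1},\dots,\mathbf 1_{A_{t-1}}$. By Cramer's rule, its kernel has a basis of integer vectors with at most $t+1$ nonzero entries, each at most $t!$ in absolute value. As $\mathbf 1_U$ is not in the row space, one basis vector $z$ satisfies $\sum_{c\subseteq U}z_c\ne0$. Extend $z$ by zero to the other cells, and note that $\|z\|_2\le(t+1)!$.

   Let $g_c$ be the number of ones in cell $c$. Given the answers, the probability of $g$ is proportional to $\Phi(g)=\prod_c\binom{|c|}{g_c}$ on the integer vectors consistent with those answers and with the total $N$. Adding $z$ preserves consistency. For integers $h\ge0$ with $h^2<\min(b,a-b)$,
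   $$\frac{\binom a{b+h}\binom a{b-h}}{\binom ab^2}=\prod_{i=1}^h\Big(1-\frac h{b+i}\Big)\Big(1-\frac h{a-b+i}\Big)\ge1-\frac{h^2}b-\frac{h^2}{a-b}.$$
   Suppose that $g$ satisfies $B_t$ and that $1\le j\le\sqrt M/(2\|z\|_2)$. Multiplying over the cells gives $\Phi(g+jz)\Phi(g-jz)\ge\Phi(g)^2/2$, and so $\Phi(g+jz)+\Phi(g-jz)\ge\Phi(g)$. Thus $g$ carries at most a fraction $2\|z\|_2/\sqrt M$ of the weight of the line $g+\mathbb Zz$.

   Along this line, $\theta(U)$ changes by a fixed nonzero integer at each step. At most $2d_t+1\le3d_t$ of its points have $|\theta(U)-m|\le d_t$. Summing over lines,
   $$\Pr\big(B_t,\ |\theta(U)-m|\le d_t\mid\text{answers}\big)\le\frac{6d_t(t+1)!}{\sqrt M}=\frac{12\cdot2^{t+1}(t+1)!}{\sqrt\alpha}\,\lambda^{-1/4}.$$

Summing over the at most $2^{t+1}$ sets $U$ gives
$$\Pr(G_{t-1}\setminus G_t)\le 12\,\alpha^{-1/2}4^{t+1}(t+1)!\,\lambda^{-1/4}+1/\lambda.$$
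The sum over $t\le r$ is at most $C^rr!\,\lambda^{-1/4}$. ∎

We now combine the two lemmas.

**Proposition 1.** *Assume (1) and $\pi<c_{send}$. There is a constant $L_0$, depending only on $\alpha$, such that the following holds. If $L\ge L_0$ and*
$$H\le\log L-2\log\log L,$$
*then in every safe Nash equilibrium no rational player ever votes, and no block is accepted.*

By Lemma 1, the incentive to vote must ultimately come from a round in which voters are pivotal, and each earlier round amplifies that incentive by at most a factor $1+\rho$. By Lemma 2, such a round is too unlikely, so acceptance is rare. But the first players to vote would not do so if acceptance were rare. Neither $\kappa$ nor $c_{check}$ enters the argument.

*Proof.* Suppose otherwise, and let $\tau$ be the first round in which a rational player votes with positive probability. The earlier tallies all equal 0 or $f$. They reveal the validity of the earlier blocks, and they depend only on the types and pure strategies of players $1,\dots,\tau-1$.

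Fix a sequence $\Gamma$ of these tallies after which a rational vote has positive probability, and condition on it throughout. Lemma 1 still applies, because $\Gamma$ is public. Define
$$E=\{Y_\tau\ge1\},\qquad K=\{Y_t\in\{f,\nu\}\text{ for some }t\},\qquad h=\Pr(E\cap K).$$
We proceed in four steps.

1. *Exact counts are rare.* Condition further on all pure strategies and on the types of players $1,\dots,H$. The other types are uniformly distributed subject to their sum, and each of those players is rational with probability at least $1/2$.

   The values $Y_1,\dots,Y_{t-1}$ now determine the validity of blocks $1,\dots,t$, and hence the information of each rational player in round $t$. So $Y_t=e_t+\theta(A_t)$, where $A_t$ is the set of players above $H$ who would vote if rational, and $0\le e_t\le H$. Both $A_t$ and $e_t$ are determined by the earlier counts.

   Apply Lemma 2 to the last $n-H$ players, with $\alpha/2$ in place of $\alpha$, with $r=H$, and with $m=f$ and $m=\nu$. The conditional probability of $K$ is at most $2\eta$, where
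   $$\eta=C^HH!\,(n-H)^{-2^{-H-2}}.$$
   No rational player votes before round $\tau$, so $A_\tau$ and $e_\tau$ are fixed. The conditional probability of $E$ is therefore either 0 or at least $1/2$. Averaging gives
   $$h\le4\eta\Pr(E). \tag{2}$$

2. *Acceptance is rare.* Let $F$ be the public event that the tally of round $\tau$ is neither 0 nor $f$. Then $F\subseteq E$. On $E\setminus F$ we have $Y_\tau=f$, so $\Pr(E\setminus F)\le h$.

   For $t>\tau$, let $a_t$ be the probability that $F$ occurs and a block is accepted in round $t$ or later. Apply Lemma 1 to $Q=F\cap\{i\text{ is rational and votes in round }t\}$ and sum over $i$. Acceptance in round $t$ implies $Y_t\ge\nu$, while $\mathrm{Later}_t$ implies $Y_t<\nu$. Hence
   $$\nu(a_t-a_{t+1})\le\mathbb E[Y_t\mathbf 1_F]\le\rho\,\nu\,(h+a_{t+1}).$$
   This says that $a_t+h\le(1+\rho)(a_{t+1}+h)$. Since $a_{H+1}=0$,
   $$\Pr(E\cap\mathrm{Later}_\tau)\le a_{\tau+1}+h\le(1+\rho)^{H-1}h.$$
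   The same summation in round $\tau$, without $F$, bounds the probability of acceptance in that round by $\rho\,(h+\Pr(E\cap\mathrm{Later}_\tau))$. Altogether,
   $$\Pr(E\cap\mathrm{Acc})\le2(1+\rho)^Hh. \tag{3}$$

3. *The first voters need acceptance to be likely.* Among the events "block $\tau$ is valid" and "block $\tau$ is invalid", choose one, $D$, with $\Pr(E\cap D)\ge\Pr(E)/2$.

   Let $Z_i=1$ if $i$ is rational, votes in round $\tau$, and has not learned by checking or proposing that $D$ fails. Let $Z_i=0$ otherwise, and put $Z=\sum_iZ_i$. For $j>\tau$, let $\xi_j$ indicate that $\omega_j$ prescribes a vote after $\Gamma$ when block $\tau$ is as in $D$. Put $\mu=\sum_{j>\tau}\mathbb E\,\xi_j$.

   We have $Z_j\le\xi_j$, and $Z_j=\theta_j\xi_j$ on $D$. The variable $\xi_j$ depends only on $\omega_j$. It is therefore independent of $(\theta,\mathbf 1_D)$, and of $Z_i$ for each $i\ne j$. It follows that
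   $$\mathbb E Z^2\le(1+\tau+\mu)\,\mathbb EZ,\qquad\mathbb EZ\ge\Pr(E\cap D),\qquad\mathbb EZ\ge\Pr(D)\,\mu/2.$$
   The last two bounds give $(1+\tau+\mu)\Pr(E)\le2(H+3)\,\mathbb EZ$.

   Apply Lemma 1 to each event $\{Z_i=1\}$, sum over $i$, and use the Cauchy–Schwarz inequality:
   $$\mathbb EZ\le\rho\,\mathbb E[Z\mathbf 1_{E\cap\mathrm{Acc}}]\le\rho\sqrt{\mathbb EZ^2\,\Pr(E\cap\mathrm{Acc})}.$$
   Hence
   $$\Pr(E\cap\mathrm{Acc})\ge\frac{\mathbb EZ}{\rho^2(1+\tau+\mu)}\ge\frac{\Pr(E)}{2(H+3)\rho^2}. \tag{4}$$

4. *The contradiction.* We have $\Pr(E)>0$, $1+\rho\ge2$ and $n=(1+\rho)^L$. So (2), (3) and (4) give, for some constant $C'$,
   $$1\le16(H+3)\rho^2(1+\rho)^H\eta\le(1+\rho)^{\,C'H\log(2H)-L\,2^{-H-2}}.$$
   By hypothesis, $H\log(2H)\le\log L\cdot\log(2\log L)$ and $L\,2^{-H-2}\ge(\log L)^2/4$. The exponent is negative for $L\ge L_0$, which is impossible.

So no rational player votes. Since $f<\nu$, no block is accepted. ∎

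### 3.2 An equilibrium when $H\ge C\log L$

In this section $\pi=0$ and $\log n\le\rho\le n^{1/4}$. We measure payoffs in units of $c_{send}$, so a vote costs 1 and $R=\rho$. Fix $\delta\in(0,1)$, and fix $k$ with $2\cdot3^{-k}\le\delta/2$. Implicit constants depend only on $\alpha$ and $\delta$.

The plan is to exempt slightly fewer than $N-\nu$ rational players from the final vote, so that the others have a real chance of being pivotal. Exemptions cannot simply be handed out by index, because votes are anonymous and one player can imitate another. Instead, the players choose their own roles, and the protocol makes them indifferent between the roles.

**The candidate equilibrium.** Nobody checks any block. In a *dummy round*, a rational proposer proposes an invalid block, so the tally is $f+Y_t$ whoever the proposer is. A *roll call* of a group of publicly known size $g$ is a dummy round in which exactly the members of the group vote. Its only allowed tally is $f+g$. A round with no other purpose is a roll call of the empty group.

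After a tally that is not allowed, or at the end of the schedule, the committee *halts*. All later rounds are then dummy rounds in which no rational player votes.

Put $\ell_j=\rho^{(3/2)^{j+1}}$, and let $J$ be the least index with $\ell_J\ge n^{3/5}$. Then $J\ge1$, $\ell_J<n^{9/10}$ and $J=O(\log L)$. The schedule has $H_0=4k+8(J+2)$ rounds, in three phases.

*Phase 1: certifying two proposers.* There are two lists of candidates, $\{2k+1,\dots,3k\}$ and $\{H_0-k+1,\dots,H_0\}$. Rounds $1,\dots,k$ serve the first list and rounds $k+1,\dots,2k$ serve the second.

A candidate is tested in a dummy round in which no other rational player votes, and it votes if it is rational. The allowed tallies are $f$ and $f+1$, and a tally of $f+1$ *certifies* the candidate. The candidates of a list are tested in order until one is certified. If none is, the committee halts. Let $z_1$ and $z_2$ be the two certified players.

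*Phase 2: choosing roles.* This phase starts in round $z_1$. The rational players are divided into *voters* $V$, *exempt players* $X$ and a *pool* $P$. The sizes of these groups are public, and each player knows its own group. Initially everyone is in the pool. A *stage* with parameters $(m,\ell)$ takes eight rounds:

1. A *draw*, in which each member of the pool votes independently with a probability $p$ given by Lemma 4. Those who vote are *joiners*, and the rest of the pool are *stayers*. The number $y$ of joiners is read from the tally, and it is allowed if $|y-m|\le\ell$.
2. A roll call of the stayers.
3. Two roll calls of the joiners if $y>m$, and two of the stayers if $y\le m$.
4. Two roll calls of $V$ and two of $X$.

The first stage has $m=N/2$ and $\ell=n^{3/5}$. Its draw takes place on a *valid* block proposed by $z_1$, and its joiners then move to $V$. All later draws are dummy rounds, and their joiners move to $X$.

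Define the *slack* $d=N-\nu-|X|$. The later stages are indexed by $j=J,J-1,\dots,0$. Stage $j$ has $\ell=\ell_j$ and $m=d-2\ell_j$, so it leaves a slack in $[\ell_j,3\ell_j]$.

*Phase 3: the final vote.* In round $z_2$, the proposer proposes a valid block. The members of $V$ vote and those of $X$ abstain. Each member of the pool abstains independently with a probability $q$ given by Lemma 3.

After the first stage, (1) gives $|P|-d=\nu-|V|\ge\alpha n$. For large $n$, every stage therefore satisfies
$$m\ge\rho^{9/4}/2,\qquad m^{3/5}\le\ell\le m/2,\qquad m+\ell\le(1-\alpha)|P|. \tag{5}$$
Indeed, $m=\Theta(n)$ in the first two stages, and $m=\Theta(\ell^{3/2})$ with $d\ge\ell_1=\rho^{9/4}$ in the others.

We compute the continuation payoffs backwards. Their *spread* is the largest difference between the payoffs of members of $V$, $X$ and $P$.

**Lemma 3.** *If $\rho^{3/2}\le d\le3\rho^{3/2}$, there is a $q$ for which the prescribed votes in Phase 3 are best responses. The block is accepted with probability $1-O(\rho^{-1/4})$, and the spread is at most 1.*

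*Proof.* Let $u=|P|$ and $b_u(j)=\Pr(\mathrm{Bin}(u,q)=j)$. The block is accepted exactly when at most $d$ members of the pool abstain. A player is thus pivotal with probability $b_{u-1}(d)$ in $P$, $b_u(d)$ in $V$, and $b_u(d+1)$ in $X$. These probabilities satisfy
$$b_u(d)=b_{u-1}(d)\,\frac{u(1-q)}{u-d},\qquad b_u(d+1)=b_{u-1}(d)\,\frac{uq}{d+1}. \tag{6}$$

At $q=0$ we have $b_{u-1}(d)=0$. At $q=d/u$ it equals $b_u(d)$, the largest point probability of a binomial with variance at most $d$. By Chebyshev's inequality this is $\Omega(d^{-1/2})$, which exceeds $1/\rho$. So some $q\in(0,d/u)$ gives $b_{u-1}(d)=1/\rho$. Members of the pool are then indifferent. By (6), members of $V$ prefer to vote and members of $X$ prefer to abstain.

For $j\ge d$ we have $b_u(j+1)/b_u(j)\le d/(j+1)$. Bound the first $\lceil\sqrt d\,\rceil$ terms of the tail by $b_u(d+1)$, and the others by a geometric series. The rejection probability is at most $(2\sqrt d+1)\,b_u(d+1)=O(\rho^{-1/4})$.

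Finally, let $v$ be the payoff of a member of $V$. A member of $X$ gets $v+1$, and a member of $P$ gets $v+\rho q\,b_{u-1}(d)=v+q$. ∎

**Lemma 4.** *Consider a stage satisfying (5). Suppose that, for every allowed $y$, the payoffs after the stage lie in $[0,\rho]$ and have spread at most $s\le3/2$. Then some $p\in(0,1)$ has the following properties:*

- *members of the pool are indifferent between joining and staying;*
- *the draw is not allowed with probability at most $\rho^{-2}$;*
- *the payoffs before the stage have spread at most $s+O(\rho^{-1/8})$, and are at most 3 below the smallest payoff after it.*

The two extra roll calls fall on the side that is more crowded than planned. This keeps $p$ close to its target, and it outweighs any difference between the future roles.

*Proof.* Let $u=|P|$, and consider $p$ with $|up-m|\le\ell/2$. By (5) and the Chernoff bound, $y$ differs from its mean by $\ell/2$ or more with probability at most $2e^{-\Omega(m^{1/5})}\le\rho^{-2}$.

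Let $y'\sim\mathrm{Bin}(u-1,p)$. A stayer faces the count $y'$, a joiner faces $y'+1$, and a player outside the pool faces a mixture of the two. By unimodality, the total variation distance between $y'$ and $y'+1$ is the largest point probability of $y'$. The variance of $y'$ is $\Omega(m)$, so this distance is $O(m^{-1/2})=O(\rho^{-9/8})$.

All payoffs are $O(\rho)$ in absolute value. Up to an error $O(\rho^{-1/8})$, we may therefore evaluate all of them under one law, that of $y\sim\mathrm{Bin}(u,p)$ conditioned on being allowed. Let $v_y(G)$ be the payoff of group $G$ after the stage, and let $G_0$ be the joiners' destination. Up to this error, the payoffs are
$$\begin{aligned}\text{joiner:}&\quad\mathbb E\big[v_y(G_0)-1-2\cdot\mathbf 1_{y>m}\big],\\ \text{stayer:}&\quad\mathbb E\big[v_y(P)-1-2\cdot\mathbf 1_{y\le m}\big],\\ \text{member of }G\in\{V,X\}\text{:}&\quad\mathbb E\big[v_y(G)-2\big].\end{aligned}$$

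When $up=m-\ell/2$, joining is better than staying by at least $2-s-o(1)>0$. When $up=m+\ell/2$, it is worse by at least as much. The exact payoffs are continuous in $p$, so some intermediate $p$ makes them equal.

For this $p$, the payoff of the pool is the average of the joiner's and the stayer's payoffs. Up to the same error, it equals $\mathbb E[\tfrac12(v_y(G_0)+v_y(P))-2]$. Comparing this with the last line of the display proves the remaining claims. ∎

With these payoffs in hand, we verify that the candidate is an equilibrium.

**Proposition 2.** *Assume (1) and $\pi=0$, and fix $\delta\in(0,1)$. There is a constant $C$, depending only on $\alpha$ and $\delta$, such that the following holds for all large $n$. If $\log n\le\rho\le n^{1/4}$ and $C\log L\le H\le n$, then there is a safe perfect Bayesian equilibrium in which a valid block is accepted with probability at least $1-\delta$.*

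Every choice that the public cannot verify is one in which the player has nothing to gain. Every other departure forfeits the reward, usually by triggering the coordination failure of [1].

*Proof.* Choose $C$ so that $H\ge H_0$. The proof has five steps.

1. *Payoffs and termination.* Start from Lemma 3 and apply Lemma 4 backwards through the $J+2=O(\log\log n)$ stages. Since $\rho\ge\log n$, the errors add up to $o(1)$, so the spread stays below $3/2$. The continuation payoffs in Phases 2 and 3 are at least $\rho-O(\rho^{3/4})-O(J)\ge\rho/2$ until the committee halts. At the start of Phase 2, all rational players have the same payoff.

   During Phase 1, the next candidate of each unfinished list is rational with conditional probability at least $1/2$. So every continuation payoff on the equilibrium path is at least $\rho/8-1>1$ until the committee halts.

   A list consists entirely of Byzantine players with probability at most $3^{-k}$. A valid block is therefore accepted with probability at least
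   $$1-2\cdot3^{-k}-(J+2)\rho^{-2}-O(\rho^{-1/4})\ge1-\delta.$$

2. *Safety.* Allow one withdrawal. In a test, a tally of $f+1$ still requires the candidate's vote. So $z_1$ and $z_2$ are rational, and their blocks are valid.

   Before the first draw, a dummy block gets at most $f+1$ votes. After an allowed first draw, the rational voters of a dummy round are all joiners of that draw or all stayers of that draw. The tally is then at most $f+N/2+n^{3/5}<\nu$.

3. *Departures that forfeit the reward.* A single player can change a tally by 1 through its vote, and can change one tally by $f$ through its proposal. Consider the following departures, followed by any behaviour of the deviator.

   - A wrong vote or a valid proposal in a roll call halts the committee at once. So does a valid proposal in a test.
   - A vote in another player's test either halts the committee or certifies a Byzantine player. In the second case, the block of the first draw or of the final vote is invalid.
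   - A draw on a block of the wrong validity makes the public reading of $y$ wrong by $f$. The deviator can repair at most one of the next two roll calls, so the committee halts by then.
   - A vote in a draw by a player outside the pool leaves one more stayer than the public expects. The next roll call fails.
   - An invalid block in the final vote leaves no later round in which others vote.

   In all these cases, a valid block proposed in a dummy round gets at most $N/2+n^{3/5}+f+1<\nu$ votes. So a valid block can be accepted only in the first draw, which has probability $e^{-\Omega(n)}$. An accepted invalid block pays $R-\kappa<0$. Each of these departures thus pays at most 1, which by Step 1 is less than compliance pays.

4. *The other departures.* Lemmas 3 and 4 cover the final vote and the choices of pool members in the draws. A check reveals nothing, since the validity of each block is known in advance.

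   It remains to consider a rational candidate who abstains in its own test. It saves 1, and afterwards it has the same options as any other rational player. Abstaining never makes Phase 1 more likely to succeed. It turns success into failure when the later candidates on the same list are all Byzantine and the other list contains a rational player. This has conditional probability at least $(\alpha/2)^k/2$. The expected loss is at least $\rho(\alpha/2)^k/4>1$.

5. *Off the equilibrium path.* After a halt, no block can get more than $f+1<\nu$ votes, so the prescribed behaviour is optimal under every belief.

   Before a halt, a compliant player facing one deviator is always at an information set that has positive probability on the path. Indeed, its own test never shows the tally $f$, and every allowed draw has $0<y<|P|$, which is compatible with both of its actions. Thus Steps 3 and 4 do not depend on behaviour at any other information set, and compliance is optimal on the path.

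   We complete the profile in the standard way (compare [13]). Perturb the prescribed moves so that every action has positive probability, and freeze them. Take an equilibrium of the finite game in which only the remaining information sets are free, with each action there also given a small minimum probability. Let the perturbations vanish along a convergent subsequence. The limit supplies consistent beliefs everywhere and optimal actions at the remaining information sets. It changes neither the path of play nor the other players' response to a withdrawal. ∎

**Corollary.** *Assume (1), $\pi=0$ and $\log n\le\rho\le n^{1/4}$, and fix $\delta\in(0,1)$. For large $n$, the least $H$ for which a safe equilibrium accepts a block with probability at least $1-\delta$ is*
$$\Theta\Big(\log\frac{\log n}{\log\rho}\Big).$$
*This holds for both Nash and perfect Bayesian equilibria. If $\rho$ is also at most polylogarithmic in $n$, the bound is $\Theta(\log\log n)$.*

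*Proof.* Proposition 2 gives the upper bound. The lower bound is Proposition 1 when $L\ge L_0$, and is trivial otherwise. ∎

## 4 Conclusion and Future Work

Under (1), the voting premium of [1] cannot be lowered below the cost of a vote without lengthening the life of the committee. With polylogarithmic $\rho$ and fewer than $(1-o(1))\log\log n$ rounds, no cost of invalid blocks can then prevent coordination failure in a safe equilibrium. With flat rewards and $\log n\le\rho\le n^{1/4}$, a constant multiple of the rounds required by our lower bound is enough.

The lower bound concerns the number of rounds available, and says nothing about the expected duration of a committee that may sit longer. Both results use anonymous tallies, a known $f$, and the Byzantine strategy of [1]. The construction relies on that strategy to certify proposers and to read the tallies, and we do not claim that it terminates against other attacks. The leading constant remains open, as does a matching construction for constant $\rho$.
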